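\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\R}{\mathbb{R}}

\title{Tuning-Free Distributed Nash Equilibrium Seeking in Gradient-Stable Aggregative Games without Global Lipschitz Conditions over Jointly Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nash equilibrium (NE) of a strongly monotone aggregative game can be found exponentially fast over jointly connected and weight-balanced networks, provided that the game is globally Lipschitz and a gain lies below a threshold that depends on the game and the network. This paper removes both provisos. We give one continuous-time algorithm, the same for all players and free of design parameters, that converges globally to the NE whenever the gradients are continuous and the full-information gradient flow is globally asymptotically stable, as it is under strong monotonicity. If this flow is also locally exponentially stable and the gradients are Lipschitz near the NE, then the convergence is exponential, at a rate that depends on the trajectory. Local convex constraints are allowed. The network must have bounded weights and be uniformly jointly strongly connected, and it may be unbalanced if the players know their out-degrees. The usual zero-sum initialization is retained.
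\end{abstract}

\section{Introduction}

In distributed Nash equilibrium (NE) seeking for an aggregative game, each player has to estimate the aggregate from its neighbors' messages while updating its own action. Algorithms with vanishing step sizes on compact action sets were given in \cite{koshal}, \cite{belgioioso} for time-varying networks, and in \cite{zhu} for asynchronous directed networks. Exponential convergence with constant gains was obtained over static networks in, for example, \cite{liang}, \cite{carnevale}. Liu and Huang \cite{LH1} proved exponential convergence over jointly connected and weight-balanced networks, which may be disconnected at all times, and extended their theorem to constrained games in \cite{LH2}.

The theorems of \cite{LH1}, \cite{LH2} have two restrictions in common. First, the pseudo-gradient, the extended pseudo-gradient and the contributions to the aggregate must all be globally Lipschitz. In the unconstrained case, this already excludes quartic costs. Second, a gain must be smaller than a threshold that involves these Lipschitz constants, the monotonicity constant and a converse Lyapunov function of the network. No single player has this information. The adaptive algorithms of \cite{depersis}, \cite{yehu}, \cite{bianchi} avoid the tuning, but they keep global Lipschitz conditions and need a network that is connected at every instant.

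Here we remove the two restrictions together. Our result improves \cite[Theorem~1]{LH1} and \cite[Theorem~1]{LH2} in the following respects.
\begin{enumerate}[(i)]
\item No growth condition is imposed on the game. Continuous gradients suffice for global convergence. For strongly monotone games, Lipschitz continuity in an arbitrarily small neighborhood of the NE makes the convergence exponential. By Remark~\ref{rem:escape}, no tuning of the algorithm of \cite{LH1} achieves this.
\item There is nothing to tune. The same equations serve every admissible game and network, and they use no player identifiers, leader or common clock.
\item Strong monotonicity is weakened to stability of the full-information gradient flow: global asymptotic stability for convergence, and local exponential stability in addition for the rate.
\item The network must be uniformly jointly strongly connected with bounded weights, but it needs no dwell time. It need not be weight-balanced if each player knows its out-degree.
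\end{enumerate}
To our knowledge, (i) and (ii) have not been obtained together even over static networks. The price is that the rate depends on the trajectory; see Remark~\ref{rem:compare}.

Our approach uses two adaptive variables. The first is a radius. If it keeps growing, it makes all players retreat to a fixed bounded set at nearly the same time, and Lemma~\ref{lem:reset} shows that these retreats come to an end. The second is an inverse gain. It grows while the gradient exceeds an exponentially decaying envelope, so that its boundedness yields the rate.

Section~\ref{sec:pre} states the assumptions, Section~\ref{sec:main} gives the algorithm and its analysis, and Section~\ref{sec:con} concludes.

\textbf{Notation} The symbol $\|\cdot\|$ stands for the Euclidean norm, $\col$ stacks vectors, and $\mathbf 1$ is the all-ones vector. We write $[a]_+=\max\{a,0\}$, and $\sat_R$ is the projection onto the ball of radius $R$ about the origin. A variable without its player index denotes the stacked vector. An $N\times N$ matrix acts blockwise on $\R^{Nn}$.

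\section{Preliminaries}\label{sec:pre}

\subsection{Game theory}

Player $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in U_i\subset\R^n$ and has the cost
\begin{equation*}
f_i(x)=\bar f_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_{j=1}^N\phi_j(x_j).
\end{equation*}
A point of $U=U_1\times\dots\times U_N$ is an NE if no player can lower its cost by changing only its own action. Let
\begin{equation*}
J_i(x_i,s)=\nabla_1\bar f_i(x_i,s)+\frac1N\nabla\phi_i(x_i)\nabla_2\bar f_i(x_i,s),
\end{equation*}
where $\nabla_1,\nabla_2$ are the partial gradients and $\nabla\phi_i$ is the transposed Jacobian. The pseudo-gradient is $F(x)=\col(J_i(x_i,\sigma(x)))_{i\in\mathcal V}$.

\begin{assumption}\label{as:1}
For every $i\in\mathcal V$:
\begin{enumerate}[1)]
\item $U_i$ is a nonempty closed convex set, and $f_i$ is convex in $x_i$.
\item $\phi_i:\R^n\to\R^n$ is continuously differentiable, $\bar f_i:\R^n\times\R^n\to\R$ is differentiable, and $J_i$ is continuous.
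\end{enumerate}
\end{assumption}

Then $x^*\in U$ is an NE if and only if $(x-x^*)^TF(x^*)\ge0$ for all $x\in U$ \cite[Proposition~1.4.2]{facchinei}. Let $P_i$ and $P$ be the projections onto $U_i$ and $U$, and let
\begin{equation*}
G(z)=F(P(z))+z-P(z)
\end{equation*}
be Robinson's normal map \cite{robinson}. The NEs are exactly the points $P(z)$ with $G(z)=0$. We call
\begin{equation}\label{flow}
\dot z=-G(z),\qquad x=P(z)
\end{equation}
the \emph{full-information gradient flow}. If $U=\R^{Nn}$, it is simply $\dot x=-F(x)$.

\begin{assumption}\label{as:2}
The game is gradient-stable. That is, \eqref{flow} has a Lyapunov stable equilibrium $z^*$, and every maximal solution is defined on $[0,\infty)$ and tends to $z^*$.
\end{assumption}

Under this assumption, $x^*=P(z^*)$ is the unique NE. Put $\sigma^*=\sigma(x^*)$. We will use Kurzweil's converse theorem for continuous vector fields \cite{kurzweil}, \cite{clarke}. It says that Assumption~\ref{as:2} implies the existence of a smooth, radially unbounded function $V$ with $V(z^*)=0$ and
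\begin{equation}\label{converse}
V(z)>0,\qquad \nabla V(z)^TG(z)>0\qquad\text{for } z\ne z^*.
\end{equation}

The next assumption is purely local and is needed only for the rate.

\begin{assumption}\label{as:3}
~
\begin{enumerate}[1)]
\item $F$ is Lipschitz on a neighborhood of $x^*$ in $U$.
\item Each $J_i$ is Lipschitz in $s$, uniformly in $x_i$, on a neighborhood of $(x_i^*,\sigma^*)$ in $U_i\times\R^n$.
\item $z^*$ is locally exponentially stable for \eqref{flow}.
\end{enumerate}
\end{assumption}

The following lemma relates these assumptions to monotonicity. Its hypothesis and its Lyapunov function are those of variational stability \cite{mertikopoulos}.

\begin{lemma}\label{lem:mono}
Let Assumption~\ref{as:1} hold, and let $x^*\in U$ satisfy $(x-x^*)^TF(x)>0$ for all $x\in U\setminus\{x^*\}$. Then Assumption~\ref{as:2} holds with $P(z^*)=x^*$. If, near $x^*$ in $U$, $F$ is Lipschitz and $(x-x^*)^TF(x)\ge\mu\|x-x^*\|^2$ for some $\mu>0$, then Part 3) of Assumption~\ref{as:3} holds as well.
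\end{lemma}

\begin{proof}
Applying the hypothesis at $x^*+\epsilon(x-x^*)$ and letting $\epsilon\downarrow0$ gives $(x-x^*)^TF(x^*)\ge0$ on $U$. Hence $z^*=x^*-F(x^*)$ satisfies $P(z^*)=x^*$ and $G(z^*)=0$. With $x=P(z)$, set
\begin{align*}
W(z)&=\tfrac12\|z-x^*\|^2-\tfrac12\|z-x\|^2\\
&=\tfrac12\|x-x^*\|^2+(x-x^*)^T(z-x).
\end{align*}
The last term is nonnegative by the projection inequality. The gradient $\nabla W=x-x^*$ is $1$-Lipschitz in $z$, and both $W$ and $\nabla W$ vanish at $z^*$. Therefore $\|x-x^*\|^2\le2W\le\|z-z^*\|^2$. Along \eqref{flow},
\begin{align}
\dot W&=-(x-x^*)^TF(x)-(x-x^*)^T(z-x)\le0,\label{Wdot}\\
\dot z&=-(z-z^*)+(x-x^*)-(F(x)-F(x^*)).\label{zfilter}
\end{align}
Thus $\|x(t)-x^*\|\le\|z(0)-z^*\|$. By \eqref{zfilter} and the continuity of $F$, all solutions are global and $z^*$ is stable.

While $W\ge\epsilon$, either $\|x-x^*\|^2\ge\epsilon$ or $(x-x^*)^T(z-x)\ge\epsilon/2$. Since $x$ stays in a compact subset of $U$, \eqref{Wdot} then bounds $\dot W$ by a negative constant. So $W\to0$ and $x\to x^*$, and \eqref{zfilter} gives $z\to z^*$.

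Under the additional hypotheses, $\dot W\le-\min\{2\mu,1\}W$ whenever $z(0)$ is close to $z^*$. Hence $\|x(t)-x^*\|\le\|z(0)-z^*\|e^{-\min\{\mu,1/2\}t}$, and \eqref{zfilter} gives local exponential stability.
\end{proof}

\begin{remark}\label{rem:game}
If $F$ is continuous and strongly monotone on $U$, then an NE exists \cite[Theorem~2.3.3]{facchinei}, and $(x-x^*)^TF(x)\ge\mu\|x-x^*\|^2$ on $U$. Thus, with $J_i$ continuous, the game assumptions of \cite{LH1}, \cite{LH2} imply Assumptions~\ref{as:1}--\ref{as:3}. Assumption~\ref{as:2} also covers strictly monotone games that have an NE. It covers some non-monotone games too, such as unconstrained games in which $F$ is the gradient of a radially unbounded function with one critical point.
\end{remark}

\subsection{Graph theory}

The network is described by measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$. Player $i$ hears player $j$ at time $t$ when $a_{ij}(t)>0$. Let $\mathcal A=[a_{ij}]$, and let $d_i=\sum_ja_{ji}$ be the out-degree of player $i$. Define
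\begin{equation*}
\mathcal L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A,\qquad
\mathcal M=\mathcal A-\operatorname{diag}(d_1,\dots,d_N).
\end{equation*}
Then $\mathcal L\mathbf 1=0$ and $\mathbf 1^T\mathcal M=0$. The network is weight-balanced when $\mathcal M=-\mathcal L$.

\begin{assumption}\label{as:4}
There are $\bar a,a_0,T>0$ such that $a_{ij}(t)\le\bar a$ and, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge a_0$ form a strongly connected graph on $\mathcal V$.
\end{assumption}

\begin{remark}
The networks in \cite{LH1}, \cite{LH2} switch among finitely many weight-balanced graphs with a dwell time $\tau_0$, and their union over every window of some length $T_1$ is connected. Such a union is strongly connected \cite[Remark~2]{LH1}. Hence Assumption~\ref{as:4} holds with $T=T_1+2\tau_0$, and with $a_0$ equal to $\tau_0$ times the least positive weight.
\end{remark}

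We need some standard consensus facts (cf.\ \cite{moreau}, \cite{kempe}), which are proved in the Appendix. Let $\Psi(t,t')$ be the transition matrix of $\mathcal M(t)$.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:4}, there are $c,C_0,\lambda_0>0$ and a probability vector $p(t)$ with entries at least $c$ such that the following hold.
\begin{enumerate}[(a)]
\item Let $\dot\xi=-\mathcal L\xi+u$ with $0\le u_i\le1$, and put $\bar\xi=p^T\xi$. Then $\dot{\bar\xi}=p^Tu$. The differences $\xi_i-\bar\xi$ are bounded, and they tend to zero if $u$ is integrable.
\item The entries of $\Psi(t,0)\mathbf 1$ lie in $[c,N]$ and sum to $N$.
\item $\|\Psi(t,t')\xi\|\le C_0e^{-\lambda_0(t-t')}\|\xi\|$ if $t\ge t'$ and $\sum_i\xi_i=0$.
\end{enumerate}
\end{lemma}

\section{Main Result}\label{sec:main}

Player $i$ stores $z_i,\nu_i\in\R^n$ and four scalars $b_i,r_i,k_i,y_i$. From them it computes
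\begin{subequations}\label{out}
\begin{align}
x_i&=P_i(z_i),\qquad \rho_i=\sqrt{r_i},\\
v_i&=\sat_{2\rho_i}(\phi_i(x_i))-\nu_i,\qquad s_i=v_i/b_i,\\
g_i&=J_i(x_i,s_i)+z_i-x_i,\\
\chi_i&=\|z_i\|+\|\phi_i(x_i)\|+\|g_i\|,\\
w_i&=\min\{1,\,[3+4\sin\rho_i]_++[\chi_i-\rho_i]_+\},\\
u_i&=\min\{1,\,w_i+\|g_i\|/y_i\}.
\end{align}
\end{subequations}
Here $x_i$ is its action and $s_i$ is its estimate of the aggregate. The algorithm is
\begin{subequations}\label{alg}
\begin{align}
\dot z_i&=-\frac1{k_i}\sat_{2\rho_i}(g_i)-[\sin\rho_i]_+\,z_i,\label{alg:z}\\
\dot\nu_i&=d_i(t)v_i-\sum_ja_{ij}(t)v_j,\label{alg:nu}\\
\dot b_i&=\sum_ja_{ij}(t)b_j-d_i(t)b_i,\label{alg:b}\\
\dot r_i&=\sum_ja_{ij}(t)(r_j-r_i)+w_i,\label{alg:r}\\
\dot k_i&=\sum_ja_{ij}(t)(k_j-k_i)+u_i,\label{alg:k}\\
\dot y_i&=-y_i/k_i^2.\label{alg:y}
\end{align}
\end{subequations}
The initial values $z_i(0)$ are arbitrary, and
\begin{equation}\label{init}
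\begin{gathered}
\textstyle\sum_i\nu_i(0)=0,\qquad b_i(0)=1,\\
k_i(0)\ge r_i(0)\ge1,\qquad y_i(0)>0.
\end{gathered}
\end{equation}
Each player sends only $(v_i,b_i,r_i,k_i)$. On a weight-balanced network, $b_i\equiv1$ and \eqref{alg:nu} becomes $\dot\nu_i=\sum_ja_{ij}(s_i-s_j)$, so no out-degree is needed.

The right-hand side of \eqref{alg} is measurable in $t$ and continuous in the state, so Carath\'eodory solutions exist. They are unique if the $J_i$ are locally Lipschitz. Our statements hold for every maximal solution.

\begin{remark}
Equations \eqref{alg:nu} and \eqref{alg:b} combine dynamic average consensus \cite{kia} with push-sum \cite{kempe}. Returning to a bounded set whenever a growing radius is exceeded is the method of expanding truncations \cite{chen}. Lei and Chen \cite{leichen} gave a distributed version of it for stochastic root finding, with vanishing step sizes and discrete resets. Exponential weights in a gain adaptation law appear in \cite{ilchmann}.

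What we add is a way to make these ideas work together over a disconnected network without losing the exponential rate. The radius $\rho_i$ also serves as a phase, on which the players agree more and more closely as it grows. The last term of \eqref{alg:z} causes a retreat, and the term $[3+4\sin\rho_i]_+$ carries the phase through a retreat once it has begun. The variable $k_i$ is kept separate from $r_i$, so slow convergence alone never causes a retreat.
\end{remark}

Fix a solution. Let $q_i=\sat_{2\rho_i}(\phi_i(x_i))$ and $\tilde s_i=s_i-\sigma(x)$. In stacked form, \eqref{alg:nu}--\eqref{alg:k} read
\begin{equation}\label{compact}
\begin{aligned}
\dot\nu&=\mathcal M(\nu-q),&\qquad \dot b&=\mathcal Mb,\\
\dot r&=-\mathcal Lr+w,& \dot k&=-\mathcal Lk+u.
\end{aligned}
\end{equation}
Since $0\le w_i\le u_i\le1$ and $-\mathcal L$ generates a positive system, $k_i\ge r_i\ge1$. Consequently,
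\begin{equation}\label{speed}
\|\sat_{2\rho_i}(g_i)\|/k_i\le2/\rho_i\le2.
\end{equation}
Put $\bar r=p^Tr$ and $\bar k=p^Tk$. By Lemma~\ref{lem:net}(a), both are nondecreasing, and for some constant $D$,
\begin{equation}\label{means}
\dot{\bar r}=p^Tw,\quad \dot{\bar k}=p^Tu,\quad |r_i-\bar r|\le D,\quad|k_i-\bar k|\le D.
\end{equation}

We begin with bounds that do not depend on the stability of the game.

\begin{lemma}\label{lem:track}
Let Assumptions~\ref{as:1} and \ref{as:4} and condition \eqref{init} hold.
\begin{enumerate}[(a)]
\item The solution is defined on $[0,\infty)$, and $\|z(t)\|+\|\nu(t)\|\le C_1\bar r(t)$ for some constant $C_1$.
\item For each compact $\Omega\subset\R^{Nn}$ there is a constant $C_\Omega$ with the following property. If $z\in\Omega$ and $\|\phi_i(x_i)\|\le2\rho_i$ for all $i$ on $[t_0,t]$, then
\begin{align*}
\|\tilde s(t)\|\le{}&C_\Omega(1+\|\nu(t_0)\|)e^{-\lambda_0(t-t_0)}\\
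&+C_\Omega\int_{t_0}^te^{-\lambda_0(t-t')}\|\dot z(t')\|\,dt'.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{speed}, $\frac{d}{dt}\|z_i\|\le2$ almost everywhere. Also $b_i\in[c,N]$, $k_i\le\max_jk_j(0)+t$ and $y_i(0)e^{-t}\le y_i\le y_i(0)$. The vector $\nu$ solves a linear system whose input satisfies $\|q_i\|\le2\rho_i$. So the state remains in a compact subset of the domain on bounded intervals, and the solution is global.

Given $t$ and $i$, let $t'$ be the last time in $[0,t]$ at which $\|z_i\|\le\rho_i+1$, or $t'=0$ if there is none. On $(t',t)$ we have $w_i=1$, and hence $\dot{\bar r}\ge c$. Thus
\begin{equation*}
\|z_i(t)\|\le\max\{\|z_i(0)\|,\rho_i(t')+1\}+2\bar r(t)/c .
\end{equation*}
Since $\rho_i(t')\le(1+D)\bar r(t)$, this bounds $z$ as claimed. The blocks of $\nu(0)$ and of $\mathcal Mq$ sum to zero, and $\|q_i(t')\|\le2(1+D)\bar r(t)$ for all $t'\le t$. Lemma~\ref{lem:net}(c) and variation of constants give the bound on $\nu$.

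(b) Fix $t$, and for $t'\in[t_0,t]$ define
\begin{equation*}
\xi_i(t')=q_i(t)-\nu_i(t')-b_i(t')\sigma(x(t)).
\end{equation*}
Because $q_i=\phi_i(x_i)$, $\sum_i\nu_i=0$ and $\sum_ib_i=N$, we have $\sum_i\xi_i=0$. Moreover, $\xi_i(t)=b_i(t)\tilde s_i(t)$, and \eqref{compact} gives
\begin{equation*}
\frac{d\xi}{dt'}=\mathcal M(t')\xi+\mathcal M(t')\big(q(t')-q(t)\big).
\end{equation*}
The maps $\phi_i\circ P_i$ are bounded and Lipschitz on bounded sets. Hence $\|\xi(t_0)\|\le l(1+\|\nu(t_0)\|)$ and $\|q(t')-q(t)\|\le l\int_{t'}^t\|\dot z\|$, with $l$ depending only on $\Omega$ and the game. Now apply Lemma~\ref{lem:net}(c), exchange the order of integration, and use $b_i\ge c$.
\end{proof}

The next lemma is the step that replaces the global Lipschitz conditions.

\begin{lemma}\label{lem:reset}
Under Assumptions~\ref{as:1}, \ref{as:2} and \ref{as:4} and condition \eqref{init}, the functions $r,z,\nu,s,g$ are bounded and $w$ is integrable. Moreover, there is $t_*$ such that
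\begin{equation}\label{plain}
\dot z_i=-g_i/k_i,\quad q_i=\phi_i(x_i)\qquad\text{for } t\ge t_*,\ i\in\mathcal V .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\bar r\to\infty$. For a large integer $m$, let $t_1<\dots<t_6$ be the first times at which $\sqrt{\bar r}-2\pi m$ equals
\begin{equation*}
1,\quad 2,\quad 3.3,\quad 3.5,\quad 4.5,\quad 5,
\end{equation*}
respectively. Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and are uniform in time. By \eqref{means}, $|\rho_i-\sqrt{\bar r}|\le D/\sqrt{\bar r}\le0.1$ on $[t_1,t_6]$ for large $m$. Therefore, for all $i$,
\begin{subequations}\label{phase}
\begin{align}
\sin\rho_i&\ge-1/2&&\text{on }[t_1,t_4],\label{ph1}\\
\sin\rho_i&\ge1/2&&\text{on }[t_1,t_2],\label{ph2}\\
\sin\rho_i&\le0&&\text{on }[t_3,t_6],\label{ph3}\\
\sin\rho_i&\le-3/4&&\text{on }[t_5,t_6].\label{ph4}
\end{align}
\end{subequations}
By \eqref{speed}, the first term of \eqref{alg:z} has norm at most $1/m$ on $[t_1,t_6]$.

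\emph{The players retreat.} By \eqref{ph1}, all $w_i=1$ on $[t_1,t_4]$, so $\dot{\bar r}=1$ there. This gives
\begin{gather*}
t_2-t_1\ge m,\qquad t_4-t_3\ge m,\\
t_4-t_1=10\pi m+11.25\le43m .
\end{gather*}
From \eqref{alg:z}, \eqref{ph2} and Lemma~\ref{lem:track}(a), for large $m$,
\begin{equation}\label{back}
\|z_i(t)\|\le C_1\bar r(t_1)e^{-m/2}+43\le44,\quad t\in[t_2,t_4],
\end{equation}
since $\bar r(t_1)=O(m^2)$.

\emph{They then stay in a fixed compact set.} Take $V$ from \eqref{converse}, and choose $\ell$ larger than the maximum of $V$ on $\{z:\|z_i\|\le44\text{ for all }i\}$. The set $\Omega=\{V\le\ell\}$ is compact and independent of $m$. Let $\hat t$ be the first time in $[t_4,t_6]$ at which $V(z)=\ell$, or $\hat t=t_6$ if there is none. By \eqref{back}, $\hat t>t_4$ and $z\in\Omega$ on $[t_3,\hat t\,]$. On this interval, $\|\phi_i(x_i)\|\le2\rho_i$ for large $m$, and $\|\dot z_i\|\le1/m$ by \eqref{ph3}. Lemma~\ref{lem:track} with $t_0=t_3$ yields
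\begin{equation*}
\|\tilde s\|=O(m^2e^{-\lambda_0m}+1/m)\qquad\text{on }[t_4,\hat t\,].
\end{equation*}
Since $J_i$ is uniformly continuous on compact sets, $g=G(z)+o(1)$ on $[t_4,\hat t\,]$. In particular, $g$ is bounded independently of $m$, and its saturation is inactive. Also $\bar k/k_i=1+o(1)$, by \eqref{means} and $k_i\ge r_i$. Thus
\begin{equation*}
\bar k\,\dot V=-\nabla V(z)^TG(z)+o(1)\qquad\text{on }[t_4,\hat t\,].
\end{equation*}
Note that $z$ is continuously differentiable by \eqref{alg:z}. The function $\nabla V^TG$ has a positive minimum on $\{V=\ell\}$. For large $m$, the equality $V(z(\hat t))=\ell$ would therefore give $\dot V(\hat t)<0$, which is impossible at a first hitting time. Hence $\hat t=t_6$.

\emph{The radius stops growing.} We have shown that $\chi_i=O(1)$ on $[t_4,t_6]$, so $\chi_i<\rho_i$ there for large $m$. Together with \eqref{ph4}, this gives $w=0$ on $[t_5,t_6]$. By \eqref{means}, $\bar r(t_6)=\bar r(t_5)$, a contradiction.

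So $\bar r$ is bounded. By \eqref{means} and $p_i\ge c$, $w$ is integrable. By Lemma~\ref{lem:track}(a), $z$ and $\nu$ are bounded, and hence so are $s$ and $g$. The function $(z,\nu,b,r)$ takes values in a compact set and has a bounded derivative. Thus $w$ is uniformly continuous in $t$, and Barbalat's lemma gives $w\to0$. For large $t$, it follows that $\sin\rho_i\le0$ and $\chi_i\le\rho_i+1\le2\rho_i$, which proves \eqref{plain}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}, \ref{as:2} and \ref{as:4} hold, and consider any maximal solution of \eqref{out}--\eqref{alg} satisfying \eqref{init}.
\begin{enumerate}[(i)]
\item The solution is defined on $[0,\infty)$, all states except possibly $k$ are bounded, and $x(t)\in U$ for all $t$. Moreover,
\begin{equation*}
\lim_{t\to\infty}x(t)=x^*,\qquad \lim_{t\to\infty}s_i(t)=\sigma^*,\quad i\in\mathcal V .
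\end{equation*}
\item If Assumption~\ref{as:3} also holds, then all $k_i$ converge to a common finite limit $k_\infty$. For every $0<\lambda<\min\{\lambda_0,k_\infty^{-2}\}$, there is a constant $C_\lambda$, depending on the solution, such that
\begin{equation*}
\|x(t)-x^*\|+\max_i\|s_i(t)-\sigma^*\|\le C_\lambda e^{-\lambda t},\quad t\ge0 .
\end{equation*}
If the network is weight-balanced, then $\nu_i\to\phi_i(x_i^*)-\sigma^*$ at the same rate.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence and boundedness follow from Lemmas~\ref{lem:track} and \ref{lem:reset}. These lemmas also give a constant $C_2$ such that, for all $t\ge t_0\ge t_*$,
\begin{equation}\label{track}
\|\tilde s(t)\|\le C_2\Big(e^{-\lambda_0(t-t_0)}+\int_{t_0}^te^{-\lambda_0(t-t')}\|\dot z\|\,dt'\Big).
\end{equation}

\emph{Step 1: convergence.} Suppose first that $\bar k$ is bounded. Then $u$ is integrable by \eqref{means}. Since $g_i$ is bounded and $y_i\le y_i(0)$, $\|g_i\|$ is at most a constant multiple of $u_i$. So $g$ and $\dot z$ are integrable, and $z$ has a limit $z_\infty$. By \eqref{track}, $\tilde s\to0$, and hence $g\to G(z_\infty)$. Integrability forces $G(z_\infty)=0$, that is, $z_\infty=z^*$.

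Suppose next that $\bar k\to\infty$. Then $\dot z\to0$ by \eqref{plain}, and $\tilde s\to0$ by \eqref{track}. Let $\tau(t)=\int_0^tdt'/\bar k(t')$. Since $\bar k(t)\le\bar k(0)+t$, we have $\tau\to\infty$. For $t\ge t_*$,
\begin{equation}\label{slow}
\begin{gathered}
\frac{dz}{d\tau}=-G(z)+\Delta,\\
\Delta=G(z)-g+\col\big((1-\bar k/k_i)g_i\big)_{i\in\mathcal V},
\end{gathered}
\end{equation}
and $\Delta\to0$. Recall that $z$ stays in a compact set. For each $\epsilon>0$, \eqref{converse} therefore shows that, for large $\tau$, $dV/d\tau$ is below a negative constant whenever $V\ge\epsilon$. Hence $z\to z^*$ in this case too.

In both cases, $x\to x^*$ and $s_i\to\sigma^*$. This proves (i).

From now on, let Assumption~\ref{as:3} hold. There is $\theta$ such that $G$ is $\theta$-Lipschitz on a ball $Z$ about $z^*$ and, for all large $t$,
\begin{equation}\label{local}
\|g-G(z)\|\le\theta\|\tilde s\|,\qquad
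\|g\|\le\theta(\|z-z^*\|+\|\tilde s\|).
\end{equation}
In Steps 2 and 3, $t_0$ is large and $t_f>t_0$ is arbitrary. The letter $C$ denotes constants that are independent of $t_0$ and $t_f$.

\emph{Step 2: $\bar k$ is bounded.} Suppose that $\bar k\to\infty$. Let $S_h$ be the time-$h$ map of \eqref{flow} near $z^*$. By local exponential stability, there are $H>0$ and a ball $Z'\subset Z$ about $z^*$ such that, for $\zeta\in Z'$ and $h\in[0,H]$,
\begin{gather*}
S_h(\zeta)\in Z,\qquad \|S_h(\zeta)-z^*\|\le C\|\zeta-z^*\|,\\
\|S_H(\zeta)-z^*\|\le\tfrac12\|\zeta-z^*\| .
\end{gather*}
We have $z\in Z'$ for $t\ge t_0$. Regarding $z$ as a function of $\tau$, we obtain from \eqref{slow} and Gronwall's inequality that
\begin{equation}\label{gron}
\|z(\tau+h)-S_h(z(\tau))\|\le He^{\theta H}\max_{[\tau,\tau+h]}\|\Delta\|
\end{equation}
for $h\in[0,H]$. Choose $\gamma\in(0,\lambda_0/2]$ with $e^{\gamma H}\le3/2$, and put $\omega(t)=e^{\gamma(\tau(t)-\tau(t_0))}$. Over a $\tau$-interval of length $H$, the quantity $\omega\|z-z^*\|$ contracts by the factor $3/4$, up to the error in \eqref{gron}. Summing the resulting geometric series gives
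\begin{equation}\label{iss}
\max_{[t_0,t_f]}\omega\|z-z^*\|\le C\Big(1+\max_{[t_0,t_f]}\omega\|\Delta\|\Big).
\end{equation}

Let $K=\max_{[t_0,t_f]}\omega\|g\|$ and $\epsilon=\sup_{t\ge t_0}\max_i1/k_i(t)$. Then $\|\dot z\|\le\epsilon\|g\|$. Since $\dot\tau\le1$, we also have $\omega(t)/\omega(t')\le e^{\lambda_0(t-t')/2}$ for $t\ge t'$. So \eqref{track} gives
\begin{equation*}
\omega\|\tilde s\|\le C(1+\epsilon K)\qquad\text{on }[t_0,t_f].
\end{equation*}
By \eqref{means}, \eqref{slow} and \eqref{local}, $\|\Delta\|\le\theta\|\tilde s\|+D\epsilon\|g\|$, so $\omega\|\Delta\|$ obeys a bound of the same form. Now \eqref{iss} and \eqref{local} yield $K\le C(1+\epsilon K)$. As $\epsilon\to0$ for $t_0\to\infty$, we can fix $t_0$ with $C\epsilon\le1/2$. Then $K\le2C$ for every $t_f$, and so $\|g\|=O(e^{-\gamma\tau})$.

On the other hand, $-d\ln y_i/d\tau=\bar k/k_i^2\to0$, so $1/y_i=O(e^{\gamma\tau/2})$. Consequently,
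\begin{equation*}
\frac{d}{dt}\ln\bar k=\frac{p^Tu}{\bar k}\le\sum_iw_i+O(e^{-\gamma\tau/2})\,\dot\tau .
\end{equation*}
The right-hand side is integrable, which contradicts $\bar k\to\infty$.

\emph{Step 3: the rate.} By Step 2, $u$ is integrable. By Lemma~\ref{lem:net}(a), all $k_i$ tend to a common finite limit $k_\infty$. Fix $\lambda<\lambda'<\min\{\lambda_0,k_\infty^{-2}\}$. By \eqref{alg:y}, $y_i\le e^{-\lambda't}$ for $t\ge t_0$ if $t_0$ is large. The set
\begin{equation*}
E=\{t:\|g_i(t)\|>y_i(t)\text{ for some }i\}
\end{equation*}
has finite measure, because at each of its points some $u_i$ equals $1$. Now let $\epsilon$ be the measure of $E\cap[t_0,\infty)$, and put
\begin{equation*}
\omega(t)=e^{\lambda(\min\{t,t_f\}-t_0)},\qquad K=\sup_{t\ge t_0}\omega\|g\|<\infty .
\end{equation*}
With $1_E$ the indicator of $E$, for $t\ge t_0$ we have
\begin{equation}\label{split}
\|\dot z\|\le\|g\|\le\sqrt Ne^{-\lambda't}+1_E(t)\,K/\omega(t).
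\end{equation}
Since $\omega$ is nondecreasing and $\|z(t)-z^*\|\le\int_t^\infty\|\dot z\|$, it follows that
\begin{equation*}
\omega\|z-z^*\|\le C+\epsilon K .
\end{equation*}
Since $\omega(t)/\omega(t')\le e^{\lambda(t-t')}$ for $t\ge t'$, substituting \eqref{split} into \eqref{track} gives
\begin{equation*}
\omega\|\tilde s\|\le C(1+\epsilon K).
\end{equation*}
By \eqref{local}, again $K\le C(1+\epsilon K)$. Fix $t_0$ so large that $C\epsilon\le1/2$. Then $K\le2C$, and letting $t_f\to\infty$ shows that $z-z^*$ and $\tilde s$ are $O(e^{-\lambda t})$.

As $P$ is nonexpansive and the $\phi_i$ are locally Lipschitz, $x-x^*$ and $s_i-\sigma^*$ are $O(e^{-\lambda t})$ too. Finally, on a weight-balanced network, $\nu_i=\phi_i(x_i)-s_i$ for $t\ge t_*$. This proves (ii).
\end{proof}

Lemma~\ref{lem:mono} and Remark~\ref{rem:game} give the following special case.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:1} and \ref{as:4} hold, and let $F$ be strongly monotone on $U$. Then the conclusions of Theorem~\ref{thm:main}(i) hold. If Parts 1) and 2) of Assumption~\ref{as:3} also hold, in particular if all $\bar f_i$ and $\phi_i$ are twice continuously differentiable, then so do those of Theorem~\ref{thm:main}(ii).
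\end{corollary}

\begin{remark}\label{rem:escape}
Corollary~\ref{cor} is false for the algorithm of \cite{LH1}, however it is tuned. That algorithm is
\begin{align*}
\dot x_i&=-\delta J_i(x_i,s_i),\\
\dot s_i&=-\alpha(s_i-\phi_i(x_i))-\beta\textstyle\sum_ja_{ij}(s_i-s_j)-\nu_i,\\
\dot\nu_i&=\alpha\beta\textstyle\sum_ja_{ij}(s_i-s_j).
\end{align*}
Take $N=2$, $U_i=\R$, $\phi_i(x_i)=x_i$, and
\begin{equation*}
\bar f_1=\tfrac12x_1^2+\tfrac14(4\sigma-x_1)^4,\quad
\bar f_2=\tfrac12x_2^2+\tfrac14(2\sigma+x_2)^4 .
\end{equation*}
Then $F$ is the gradient of $\frac12\|x\|^2+\frac14(x_1+2x_2)^4$, so it is strongly monotone, and
\begin{equation*}
J_1=x_1-(x_1-4s_1)^3,\qquad J_2=x_2+2(x_2+2s_2)^3 .
\end{equation*}
Fix any $\alpha,\beta,\delta>0$ and any network with bounded weights. Start from $x_1(0)=X\ge4$, with all other states zero. As long as $|s_1|,|s_2|\le x_1/8$, we have $\dot x_1\ge\delta x_1^3/16$ and $|x_2(t)|\le2\max_{[0,t]}|s_2|\le x_1(t)$. The $(s,\nu)$-subsystem is linear and starts at zero. Hence $|s_i(t)|\le Ctx_1(t)$ for $t\le1$, with $C$ independent of $X$. The condition $|s_i|\le x_1/8$ thus persists, while the solution exists, up to time $t_0=\min\{1,1/(16C)\}$. If $X^2>8/(\delta t_0)$, the solution escapes to infinity before $t_0$. In contrast, by Corollary~\ref{cor}, algorithm \eqref{alg} converges exponentially for this game from every initial state satisfying \eqref{init}, on every network satisfying Assumption~\ref{as:4}.
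\end{remark}

\begin{remark}\label{rem:compare}
Even when all hypotheses of \cite{LH1} hold, Theorem~\ref{thm:main} differs from \cite[Theorem~1]{LH1} in three ways.
\begin{enumerate}[1)]
\item The players need no bound on any constant of the game or the network, and they need not agree on a gain beforehand.
\item Each player keeps $n+3$ auxiliary states in place of $2n$, and sends $n+2$ numbers in place of $n$. The initial condition $\sum_i\nu_i(0)=0$ is the same.
\item The Lyapunov analysis of \cite{LH1} gives, for a correctly tuned gain, one rate for all initial states. Our $k_\infty$ and $C_\lambda$ depend on the solution, and the transient may contain finitely many retreats. We do not claim uniform exponential stability, nor any rate without Assumption~\ref{as:3}.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that, over uniformly jointly strongly connected networks with bounded weights, a single parameter-free algorithm finds the NE of every gradient-stable aggregative game with continuous gradients. It keeps the zero-sum initialization, and it uses out-degrees only on unbalanced networks. Local Lipschitz continuity and local exponential stability at the equilibrium are enough for exponential convergence. The proof first shows that the retreats triggered by the adaptive radius must stop, and then that the adaptive gain settles at a positive value. Whether the rate can be made independent of the initial state remains open.

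\appendix[Proof of Lemma~\ref{lem:net}]

Let $\Phi(t,t')$ be the transition matrix of $-\mathcal L(t)$. For $t\ge t'$, $\Phi$ is row-stochastic and $\Psi$ is column-stochastic. Both $-\mathcal L+N\bar aI$ and $\mathcal M+N\bar aI$ dominate $\mathcal A$ entrywise. By the Peano--Baker series, $\Phi(t+T,t)$ and $\Psi(t+T,t)$ therefore dominate $e^{-N\bar aT}(I+\int_t^{t+T}\mathcal A)$.

By Assumption~\ref{as:4}, in each window of length $T$, every nonempty proper subset of $\mathcal V$ has an outgoing edge of integrated weight at least $a_0$. So every node reaches all the others within $N-1$ windows. With $T_0=(N-1)T$, all entries of $\Phi(t+T_0,t)$ and $\Psi(t+T_0,t)$ are thus at least
\begin{equation*}
c=e^{-N\bar aT_0}\min\{1,a_0\}^{N-1}.
\end{equation*}
By stochasticity, the same bound holds over longer intervals.

It follows that, over each interval of length $T_0$, $\Phi$ contracts $\max_i\xi_i-\min_i\xi_i$, and $\Psi$ contracts the $\ell_1$ norm of zero-sum vectors, by the factor $1-c$. Neither quantity increases over any interval. This gives (c). Variation of constants then gives the claims on $\xi_i-\bar\xi$ in (a), because $\bar\xi$ lies between $\min_i\xi_i$ and $\max_i\xi_i$.

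The contraction also shows that, as $t_1\to\infty$, all rows of $\Phi(t_1,t)$ tend to a common probability vector $p(t)^T$ with entries at least $c$. Since $p(t)^T=p(t_1)^T\Phi(t_1,t)$ for $t_1\ge t$, we have $\dot p^T=p^T\mathcal L$, and hence $\dot{\bar\xi}=p^Tu$.

For (b), the entries of $\Psi(t,0)\mathbf 1$ sum to $N$ by column-stochasticity. They are at least $c$ for $t\ge T_0$, and at least $e^{-N\bar at}\ge c$ for $t\le T_0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{koshal} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Oper. Res.}, vol. 64, no. 3, 2016.

\bibitem{belgioioso} G. Belgioioso, A. Nedi\'c, and S. Grammatico, ``Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 5, pp. 2061--2075, 2021.

\bibitem{zhu} R. Zhu, J. Zhang, K. You, and T. Ba\c{s}ar, ``Asynchronous networked aggregative games,'' arXiv:2101.08973, 2021.

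\bibitem{liang} S. Liang, P. Yi, Y. Hong, and K. Peng, ``Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games,'' arXiv:1911.06458, 2019.

\bibitem{carnevale} G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, ``Tracking-based distributed equilibrium seeking for aggregative games,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 9, pp. 6026--6041, 2024.

\bibitem{LH1} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking in aggregative games over jointly connected and weight-balanced networks,'' arXiv:2405.07576, 2024.

\bibitem{LH2} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking for constrained aggregative games over jointly connected and weight-balanced switching networks,'' arXiv:2502.17867, 2025.

\bibitem{depersis} C. De Persis and S. Grammatico, ``Distributed averaging integral Nash equilibrium seeking on networks,'' \emph{Automatica}, vol. 110, 2019.

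\bibitem{yehu} M. Ye and G. Hu, ``Adaptive approaches for fully distributed Nash equilibrium seeking in networked games,'' \emph{Automatica}, vol. 129, 2021.

\bibitem{bianchi} M. Bianchi and S. Grammatico, ``Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents,'' \emph{Automatica}, vol. 129, 2021.

\bibitem{facchinei} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{robinson} S. M. Robinson, ``Normal maps induced by linear transformations,'' \emph{Math. Oper. Res.}, vol. 17, no. 3, 1992.

\bibitem{kurzweil} J. Kurzweil, ``On the inversion of Lyapunov's second theorem on stability of motion,'' \emph{Amer. Math. Soc. Transl.}, ser. 2, vol. 24, 1963.

\bibitem{clarke} F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol. 149, 1998.

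\bibitem{mertikopoulos} P. Mertikopoulos and Z. Zhou, ``Learning in games with continuous action sets and unknown payoff functions,'' \emph{Math. Program.}, vol. 173, 2019.

\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.

\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2003.

\bibitem{kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Dynamic average consensus under limited control authority and privacy requirements,'' \emph{Int. J. Robust Nonlinear Control}, vol. 25, no. 13, 2015.

\bibitem{chen} H.-F. Chen, \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

\bibitem{leichen} J. Lei and H.-F. Chen, ``Distributed stochastic approximation algorithm with expanding truncations,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 2, 2020.

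\bibitem{ilchmann} A. Ilchmann and D. H. Owens, ``Adaptive stabilization with exponential decay,'' \emph{Systems Control Lett.}, vol. 14, 1990.

\end{thebibliography}

\end{document}
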